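# Neuron-wise parameter sharing with k-wise independent signs runs in nearly linear time up to square-root compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized parameter sharing (RPS) reduces the memory of a layer, but with fully random signs it leaves almost all of the computation in place. Structured signs are fast, but they have short algebraic dependencies. We show that high independence and speed are compatible.

Fix $\varepsilon\in(0,1/4]$, let $N$ be large, and let $T\le N$ and $k\le(\varepsilon/10)\ln N$. We construct random $N\times T$ matrices with **exactly $k$-wise independent** $\pm1$ entries that can be applied exactly to any vector in time
$$\tilde O\big(N+N^{\varepsilon}(NT)^{2/3}\big).$$
This is nearly linear for $T\le N^{1/2-2\varepsilon}$ and is $\tilde O(N^{4/3+\varepsilon})$ for square matrices. The exponents do not depend on $k$. Each matrix is described by a seed of $O(\log^3N)$ bits, which is drawn once in expected time $N^{O(k)}$.

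As a consequence, consider a layer of $N$ neurons that shares parameters within each neuron, using one grouping of the inputs for all neurons. Up to compression $N^{1/2-2\varepsilon}$, it can have $k$-wise independent signs and still run forward and backward in time nearly linear in its compressed size. For square layers in this range, its gradient steps also approximate those of the full layer in operator norm, uniformly over bounded signals. The results are asymptotic and use no cryptographic assumption.

## 1 Introduction

A basic question about any compression method is *whether a model that is small in memory can also be cheap to run.* For pruning the answer is immediate, since a deleted weight costs no arithmetic. For randomized parameter sharing it is not. An RPS layer (Chen et al., 2015; Desai et al., 2023) recovers every weight from a small array, multiplies it by a random sign, and then carries out the original computation. Desai and Shrivastava (2023) argue that RPS is a better way than pruning to spend a memory budget. They name its computational cost as an open problem, and they ask for a layer that combines small memory, small computation and high capacity.

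The signs are an obstacle. Suppose a layer stores just one parameter. Its weight matrix is then a multiple of a random sign matrix, and by counting, almost all $N\times N$ sign matrices need $\Omega(N^2/\log N)$ additions and subtractions. Circulant and Hadamard signs avoid this cost, but they satisfy identities among a handful of entries, so an analysis made for random signs must be redone for each such design.

Hashing theory offers a middle ground. If the signs are $k$-wise independent, every moment calculation of degree at most $k$ carries over unchanged. We therefore ask: *can a sign matrix be highly independent and still be fast to apply?* The classical constructions save a factor of about $N^{2/k}$, which disappears as $k$ grows. We obtain a polynomial saving that does not depend on $k$.

The idea is to hide the structure that makes multiplication fast. We cut the matrix into blocks along random partitions of its rows and columns, and we place Hankel patterns in each block under random labels. The blocks contain many dependencies, but any particular set of entries is unlikely to form one. The strongest dependency has six entries, and we cancel it exactly with a small skew-symmetric twist. What remains is small enough to be removed by reweighting the seeds.

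Our contributions are as follows. Throughout, $\varepsilon\in(0,1/4]$ is fixed, $N$ is sufficiently large in terms of $\varepsilon$, and $T\le N$.

- We construct $N\times T$ sign matrices that can be applied in time $\tilde O(N+N^\varepsilon(NT)^{2/3})$, except with probability $1/N$. Polynomials of degree up to nearly $\log^2N$ cannot tell them from uniform matrices (Theorem 1).
- We make the entries exactly $k$-wise independent for $k\le(\varepsilon/10)\ln N$, at the price of a slower one-time draw of the seed (Theorem 2).
- We build an RPS layer, FAST-RPS, from these signs and a neuron-wise mapping. Its running time is nearly linear in its memory up to compression $N^{1/2-2\varepsilon}$ (Theorem 3).
- We show that a square FAST-RPS layer with compression $o(\sqrt N)$ follows the updates of the full layer when the training signals are bounded and Lipschitz (Theorem 4).

## 2 Background

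The notation $\tilde O$ hides powers of $\log N$ and constants depending on $\varepsilon$. Running times count arithmetic operations on the data and word operations, including the evaluation of all hash functions. Signs are *$k$-wise independent* if any $k$ of them are independent and uniform.

### 2.1 Parameter sharing based methods

An RPS model with array $\psi$ uses the weights
$$\theta[i]=g(i)\,\lambda_i\,\psi[h(i)],$$
where $h$ is a mapping into the array, $g$ is a sign hash and $\lambda_i$ is a scale. The STABLE-RPS method of Desai and Shrivastava (2023) uses the RANDOMFOLD mapping. It cuts the index range into pieces as long as the array and shifts each piece cyclically by a random offset, so that all buckets have the same load.

The closest fast layer is SS1 (Saedi et al., 2024). It ties weights only within a neuron and reuses hash values across blocks of neurons. We take the idea of neuron-wise tying from that work. The difference is that our signs are $k$-wise independent across the entire layer.

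### 2.2 Fast random matrices and bounded independence

Fast Johnson–Lindenstrauss transforms (Ailon and Chazelle, 2009; Ailon and Liberty, 2009), TensorSketch (Pagh, 2013) and circulant layers (Cheng et al., 2015) reproduce selected properties of random matrices. They do not give highly independent entries. A Hankel matrix with random row and column signs is 5-wise independent, as in the tabulation hashing of Thorup and Zhang (2012), but it is not 6-wise independent.

For general $k$, one can draw each row from a dual BCH code (Alon et al., 1986) and multiply by a Walsh–Hadamard transform of size about $T^{k/2}$. This is nearly linear only for $T\lesssim N^{2/k}$. The mailman algorithm (Liberty and Zucker, 2009) saves a logarithmic factor for any sign matrix. We know of no earlier construction with a polynomial saving that is independent of $k$.

Alman and Yu (2020) and Brehm et al. (2026) speed up the *evaluation* of hash functions with bounded independence. Our problem is to multiply by the table of hash values in less time than it takes to list them.

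Trapdoored matrices (Vaikuntanathan and Zamir, 2025; Braverman and Newman, 2025) are fast and computationally pseudorandom under hardness assumptions. Those constructions work over finite fields and rings, or with continuous real entries. We need $\pm1$ entries acting on real vectors.

## 3 Independence of hidden Hankel signs

**Why is a Hankel matrix not enough?** Give rows distinct labels $x(r)$ and columns distinct labels $y(c)$, and consider
$$G_{rc}=\sigma(r)\,\tau(c)\,\gamma\big(x(r)+y(c)\big)$$
with random signs $\sigma,\tau,\gamma$. One cyclic correlation applies this matrix. However, a product of entries equals $1$ identically whenever it uses each row, each column and each label sum an even number of times.

The smallest example is a **hexagon**, that is, a set
$$\{(r_s,c_t): s\ne t\in\{1,2,3\}\}$$
on three distinct rows and three distinct columns. Its product is $1$ when $x(r_s)-y(c_s)$ does not depend on $s$. Such pairings also govern the spectra of random Hankel matrices (Bryc et al., 2006). We will cancel the hexagons and make all other dependencies rare.

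**The construction.** Let $p$ be a prime in $[\tfrac12(NT)^{1/3},(NT)^{1/3}]$. Let $Q_1,Q_2$ be the least powers of two with
$$Q_1\ge N/p,\qquad Q_2\ge\max(1,N^\varepsilon T/p),$$
and put
$$D=\left\lfloor\left(\frac{\varepsilon\ln N}{100\ln\ln N}\right)^2\right\rfloor .$$

Every random function below is $D$-wise independent with uniform values, and different functions are independent. All domains have size $N^{O(1)}$. Random polynomials over finite fields, combined over the prime factors of each range, therefore give a total **seed** of $O(D\log N)=O(\log^3N)$ bits.

1. **Classes.** Row $r$ receives a class $i(r)\in[Q_1]$, and column $c$ receives a class $j(c)\in[Q_2]$. A *block* $(i,j)$ consists of the rows of class $i$ and the columns of class $j$.

2. **Labels.** In block $(i,j)$, row $r$ has a label $x_j(r)\in\mathbb Z_p$ and column $c$ has a label $y_i(c)\in\mathbb Z_p$. Here $(r,j)\mapsto x_j(r)$ and $(c,i)\mapsto y_i(c)$ are random functions.

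3. **Sub-blocks.** The *copy number* of a row in a block is the number of earlier rows of that block with the same label, and likewise for columns. A *sub-block* $B=(i,j,\nu,\nu')$ consists of the rows of copy number $\nu$ and the columns of copy number $\nu'$ in block $(i,j)$. Within a sub-block, row labels are distinct and column labels are distinct.

4. **Signs and types.** Each sub-block has signs $\sigma_B(r),\tau_B(c)$, types $a_B(r),b_B(c)\in[7]$, and symbols $\gamma_B(a,b,u)\in\{\pm1\}$ for $a,b\in[7]$ and $u\in\mathbb Z_p$. It is declared *skew* with probability $7/12$, using a random function with twelve values.

Define
$$\Gamma_B(a,b,u)=\begin{cases}-\gamma_B(b,a,u)&\text{if $B$ is skew and }a>b,\\ \gamma_B(a,b,u)&\text{otherwise.}\end{cases}$$
For an entry $(r,c)$ of sub-block $B=(i,j,\nu,\nu')$, set
$$G_{rc}=\sigma_B(r)\,\tau_B(c)\,\Gamma_B\big(a_B(r),\,b_B(c),\,x_j(r)+y_i(c)\big).\tag{1}$$

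Call a seed **good** if all copy numbers are smaller than $\lceil\ln N\rceil$. Let $U$ denote a uniformly random $N\times T$ sign matrix.

**Theorem 1** (Hidden Hankel signs). *Fix $\varepsilon\in(0,1/4]$, let $N$ be sufficiently large, and let $1\le T\le N$.*

1. *A uniform seed is good with probability at least $1-1/N$. Given a good seed, $Gv$ and $G^\top\delta$ can be computed exactly, for any vectors $v$ and $\delta$, in time $\tilde O(N+N^\varepsilon(NT)^{2/3})$ and working memory $\tilde O(N)$.*
2. *For a uniform seed and every real polynomial $f$ of degree at most $D$ in the entries,*
$$\big|\mathbf E f(G)-\mathbf E f(U)\big|\le N^{-\varepsilon/2}\sqrt{\operatorname{Var}f(U)}.$$

The proof is in Appendices A and B.

**Interpretation:** Part 2 is much stronger than closeness to uniform on each small set of entries. A polynomial may pool evidence from all of the $(NT)^{\Theta(D)}$ small sets, and its mean still moves by a vanishing fraction of a standard deviation. This is the low-degree criterion used to study planted problems (Kunisky et al., 2019).

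**Removing the remaining bias.** The error in Theorem 1 can be eliminated by changing only the distribution of the seed.

**Theorem 2** (Exact independence). *In the setting of Theorem 1, let $1\le k\le(\varepsilon/10)\ln N$. There is a distribution on good seeds under which the $NT$ entries of $G$ are exactly $k$-wise independent. It can be sampled in expected time $N^{O(k)}$.*

The proof, in Appendix C, adapts the separation and hypercontractivity argument of Austrin and Håstad (2011).

**Interpretation:** Every matrix in the support is fast, and sampling is paid for only once. For $T\le N^{1/2-2\varepsilon}$, the time $\tilde O(N)$ is optimal up to logarithmic factors.

The transpose of $G$ is then a dense $\pm1$ sketch from dimension $N$ to dimension $T$ that runs in nearly linear time. It inherits every guarantee whose proof uses only $k$-wise independence. The sign-matrix bounds of Clarkson and Woodruff (2009) are examples, with failure probability $e^{-\Omega(k)}$.

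## 4 Computation of FAST-RPS

Consider a layer with $N$ neurons and $d$ inputs. Let the compression factor $T\le N$ divide $d$. The memory budget is $m=Nd/T$.

**FAST-RPS mapping.** Choose a map $h:[d]\to[d/T]$ whose fibers $C_j=h^{-1}(j)$ all have size $T$. RANDOMFOLD along the input dimension is one such choice. The array is $\psi\in\mathbb R^{N\times(d/T)}$, and the weights are
$$W_{rc}=g(r,c)\,\lambda\,\psi[r,h(c)],\qquad\lambda>0.\tag{2}$$
For each $j$, the signs in the columns $C_j$ form an $N\times T$ matrix $G_j$. We draw these matrices from Theorem 2, independently of each other and of $h$.

Every bucket has load exactly $T$, and $T=1$ recovers the full layer. Thus the mapping keeps the optimal load and the Pareto-continuity of STABLE-RPS.

**Theorem 3** (Computation of FAST-RPS). *Let $\varepsilon,N,T,k$ be as in Theorem 2.*

1. *All $Nd$ signs of layer (2) are jointly $k$-wise independent. They are stored in $O((m/N)\log^3N)$ bits.*
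2. *For every $\psi$, $v$ and $\delta$, the vectors $Wv$, $W^\top\delta$ and $\nabla_\psi(\delta^\top Wv)$ can be computed exactly in time*
$$\tilde O\Big(m+m\,N^\varepsilon\,(T^2/N)^{1/3}\Big).$$

*In particular, the time is $\tilde O(m)$ when $T\le N^{1/2-2\varepsilon}$. For a square layer it is $\tilde O(m+N^{1+\varepsilon}m^{1/3})$ at every compression $T\le N$.*

The proof is in Appendix D.

**Interpretation:** Up to nearly square-root compression, the speed-up equals the compression factor, apart from logarithms. Beyond that point the speed-up continues to grow, and it reaches $N^{2/3-\varepsilon}$ for a square layer with one parameter per neuron. The theorem holds for every $\psi$. The array may therefore itself be drawn from a smaller global array by any other RPS mapping.

## 5 FAST-RPS vs. other options

### 5.1 FAST-RPS vs. other sign hashes

The table compares ways to apply one $N\times T$ sign matrix, with logarithmic factors omitted.

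| Signs | Exact independence | Time |
|---|---|---|
| Fully random | $NT$ | $NT$ |
| Hankel with row and column signs | $5$ | $N$ |
| Dual BCH rows, in groups of columns | $k$ | $N+NT/N^{2/k}$ |
| Theorem 2 | $k\le(\varepsilon/10)\ln N$ | $N+N^\varepsilon(NT)^{2/3}$ |

For a fixed mapping $h$, every polynomial of degree at most $k$ in the signs has the same expectation under FAST-RPS as under fully random signs.

The inner-product estimator analyzed by Desai and Shrivastava (2023) has degree two in the signs. All of its moments up to order $k/2$ are therefore unchanged. For $k\ge4$, their variance formula holds for each neuron, under their assumption that the inputs are randomly permuted before folding.

### 5.2 FAST-RPS vs. the full model

Bounded independence also gives a guarantee for signals that depend on the hash, as training signals do. Let $d=N$, and suppose that the gradient with respect to $W$ is $\delta v^\top$. A gradient step on $\psi$ with learning rate $\eta/(\lambda^2N)$ changes $W$ by
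$$-\frac\eta N\big(\delta v^\top+E(\delta,v)\big),\qquad E(\delta,v)_{rc}=\delta_r\,g(r,c)\!\!\sum_{c'\in C_{h(c)}\setminus\{c\}}\!\!g(r,c')\,v_{c'}.\tag{3}$$
The first term is the step of the full layer, normalized as in the feature-learning regime of Yang and Hu (2021). The second is the error caused by sharing.

**Theorem 4** (Updates of FAST-RPS). *Let $d=N\ge21$ and $2\le T\le\sqrt N$, put $\varrho=T/\sqrt N$, and suppose the signs of layer (2) are 16-wise independent. With probability at least $1-\varrho^2$, both statements below hold.*

1. *Simultaneously for all $\delta,v\in\mathbb R^N$,*
$$\|E(\delta,v)\|_{\rm op}\le2\sqrt\varrho\;N\,\|\delta\|_\infty\|v\|_\infty .$$
2. *Train a full layer $W'$ and the shared layer $W$ from the same initial matrix, with step size $\eta>0$. Suppose that the signals $\delta_s(\cdot),v_s(\cdot)$ at step $s$ take values in $[-1,1]^N$ and are $\Lambda\sqrt N$-Lipschitz functions of the weight matrix, from operator norm to Euclidean norm. Then*
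$$\|W_s-W'_s\|_{\rm op}\le2\sqrt\varrho\;\eta s\,e^{2\Lambda\eta s}\qquad\text{for all }s.$$

The proof is in Appendix D.

**Interpretation:** For $T\le N^{1/2-2\varepsilon}$, the factor $\sqrt\varrho$ is at most $N^{-\varepsilon}$. Under the stated conditions, and for bounded $\Lambda$ and training time $\eta s$, the shared layer follows the full layer while using about $1/T$ of its memory and computation. The number of examples does not enter the bound.

Arora et al. (2018) also use random projections of weight matrices to preserve their action, on a given sample. Here one event covers all bounded signals.

## 6 Discussion and Conclusion

High independence of the signs does not force an RPS layer to perform the computation of the full model. With a neuron-wise mapping, logarithmic independence costs only polylogarithmic factors in running time, up to nearly square-root compression.

The results have limits:

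- The inputs are grouped in the same way for all neurons. We do not accelerate the global RANDOMFOLD mapping or an element-wise random mapping.
- The exact sampler takes polynomial time only for constant $k$. The direct sampler of Theorem 1 is fast, but its guarantee is approximate and concerns one $N\times T$ matrix.
- Exact agreement with random signs is proved for polynomial statistics. We do not prove computational indistinguishability.
- The constants are large, and we make no claim about speed at current layer sizes.

Several directions remain open. Square matrices might admit nearly linear time for every fixed $k$. The bucket hash might be made highly independent as well. Finally, it would be valuable to base the pseudorandomness of fast sign matrices on a standard hardness assumption, since the comparison with random signs would then extend to every efficient training procedure.

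## Appendix A. Theory: Fast multiplication

This section proves part 1 of Theorem 1. For large $N$, the prime $p$ is odd and $p>D\ge\lceil\ln N\rceil$.

**Good seeds.** Put $t=\lceil\ln N\rceil$, and fix a block and a label. By $t$-wise independence, the probability that at least $t$ rows of the block have this label is at most
$$\binom Nt(Q_1p)^{-t}\le\frac1{t!}.$$
The same bound holds for columns, since $T\le Q_2p$. There are $N^{O(1)}$ choices of block and label, whereas $t!=N^{\omega(1)}$. The seed is therefore good with probability at least $1-1/N$.

**The algorithm.** Sort the rows and columns into classes, and process one block at a time. Evaluate its labels and sort them to find the copy numbers. For a good seed, the block has at most $t^2$ sub-blocks.

Fix a sub-block $B$ and a type $b$. Form $w_b\in\mathbb R^{\mathbb Z_p}$ by placing $\tau_B(c)v_c$ at position $y_i(c)$ for every column $c$ of $B$ with type $b$, and zero elsewhere. Compute the 49 cyclic correlations
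$$z_{ab}[x]=\sum_{y\in\mathbb Z_p}\Gamma_B(a,b,x+y)\,w_b[y].$$
By (1), the contribution of $B$ to row $r$ of $Gv$ is
$$\sigma_B(r)\sum_b z_{a_B(r),b}[x_j(r)].$$

A cyclic correlation of length $p$ takes $O(p\log p\log\log p)$ exact ring operations (Cantor and Kaltofen, 1991). Each hash value takes polylogarithmic time. A block has at most $tp$ rows and $tp$ columns, so it costs $\tilde O(p)$ in total. Finally,
$$Q_1Q_2\,p\le2NQ_2\le2N+8N^\varepsilon(NT)^{2/3}.$$

Only the class lists, the vectors and one block are held in memory. Exchanging rows and columns gives the algorithm for $G^\top$. ∎

## Appendix B. Theory: Biases of hidden Hankel signs

For a set $H$ of entries, write
$$\operatorname{bias}(H)=\mathbf E\prod_{(r,c)\in H}G_{rc}.$$
When $|H|\le D$, this product reads each random function at no more than $D$ places, apart from the computation of copy numbers.

We first condition on all classes and labels, which fixes the sub-blocks. The remaining functions then behave as fully random ones on $H$. In particular, the conditional expectation factors over the sub-blocks.

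Call a set of entries **even** if it meets every row and every column an even number of times. A **proper matching** of a set is a partition into pairs such that the two entries of each pair lie in different rows and in different columns.

### B.1 One sub-block

**Lemma 1.** *Condition on all classes and labels. Let $F$ be a nonempty set of at most $D$ entries in one sub-block, and suppose that the product of its entries has nonzero conditional expectation. Then:*

1. *$F$ is even.*
2. *$F$ has a proper matching in which paired entries have equal label sums.*
3. *$F$ occupies at least three rows, and hence $|F|\ge6$.*
4. *$F$ is not a hexagon.*

*Proof.* Averaging over $\sigma_B$ and $\tau_B$ gives part 1.

Averaging over $\gamma_B$ shows that every label sum occurs an even number of times in $F$. Pair up entries with equal sums. Labels are distinct within the sub-block, so two different entries with equal sums share neither a row nor a column. This gives part 2.

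An even set cannot occupy just one row. Suppose it occupies two, with labels $x\ne x'$. Each of its columns then meets both rows. If $Y$ is the set of its column labels, part 2 gives $x+Y=x'+Y$. A nonempty subset of $\mathbb Z_p$ that is invariant under a nonzero shift is all of $\mathbb Z_p$. This contradicts $|Y|\le D<p$ and proves part 3.

For part 4, suppose $F$ is a hexagon, and write its entries as $st$ for $(r_s,c_t)$. Write $x_s,y_t$ for the labels. A label sum occurs at most three times, because $F$ has three rows. By part 2, each sum that occurs therefore occurs exactly twice.

*The matching is forced.* The pairs allowed in a proper matching are the edges of the two triangles $\{12,23,31\}$ and $\{21,32,13\}$, and the three pairs $\{st,ts\}$. A perfect matching uses either one or three pairs of the last kind. If it uses one, we may assume that it is
$$\{12,21\},\quad\{23,31\},\quad\{32,13\}.$$
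The first pair gives $x_1-x_2=y_1-y_2$. Adding the equations of the other two gives $x_2-x_1=y_1-y_2$. Since $p$ is odd, this forces $x_1=x_2$, which is impossible. So $st$ is paired with $ts$ for all $s\ne t$, and the three label sums are distinct.

*The twist cancels this matching.* Let $a_s,b_s$ be the types of $r_s,c_s$. Condition on the types and on whether $B$ is skew. The expected product of the entries is the product, over the three pairs $\{s,t\}$, of
$$\mathbf E\big[\Gamma_B(a_s,b_t,u)\,\Gamma_B(a_t,b_s,u)\big]=\begin{cases}1&(a_s,b_s)=(a_t,b_t),\\-1&B\text{ is skew and }a_s=b_s\ne a_t=b_t,\\0&\text{otherwise.}\end{cases}$$

Sum this product over the $7^6$ choices of types.

- If $B$ is not skew, the three pairs $(a_s,b_s)$ must coincide, so the sum is $49$.
- If $B$ is skew, the same 49 choices contribute $+1$. Every other nonzero term has $a_s=b_s$ for all $s$. Among these, $3\cdot7\cdot6=126$ have exactly two equal values and contribute $+1$, while $7\cdot6\cdot5=210$ have three distinct values and contribute $-1$. The sum is $49+126-210=-35$.

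Since
$$\tfrac5{12}\cdot49+\tfrac7{12}\cdot(-35)=0,$$
the conditional expectation vanishes, a contradiction. ∎

### B.2 The rank of a dependency

A proper matching defines a linear system over $\mathbb Z_p$, with one equation
$$x_r+y_c=x_{r'}+y_{c'}$$
for each pair $\{(r,c),(r',c')\}$.

**Lemma 2.** *Let $F$ be a nonempty even set that is not a hexagon, occupying $R$ rows and $C$ columns. The system of any proper matching of $F$ has rank at least $1+\max(R,C)/2$.*

*Proof.* By symmetry, it suffices to prove the bound $1+C/2$.

Form a multigraph on the $C$ columns, with one edge for each pair. It has no loops, and every vertex has degree at least two. Let $q$ be its number of components. The equations of a spanning forest have linearly independent $y$-parts, so the rank is at least $C-q$.

Suppose there are two parallel edges, coming from the pairs
$$\{(r_1,c),(r_3,c')\}\quad\text{and}\quad\{(r_2,c),(r_4,c')\}.$$
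Subtracting their equations gives
$$x_{r_1}-x_{r_2}-x_{r_3}+x_{r_4}=0.$$
Here $r_1\ne r_2$ and $r_1\ne r_3$, so the coefficient of $x_{r_1}$ is $1$ or $2$. This is a nonzero equation with no $y$-part. Since $q\le C/2$, the rank is at least $C-q+1\ge C/2+1$.

Now suppose there are no parallel edges. Every component then has at least three vertices, so the rank is at least $C-\lfloor C/3\rfloor$. This is at least $C/2+1$ whenever $C\ge4$.

In the remaining case $C=3$, the multigraph is a triangle. Then $F$ has six entries, two in each column. Each occupied row has an even number of entries and at most three, hence exactly two. Thus $F$ is a hexagon, which was excluded. ∎

### B.3 The whole matrix

**Lemma 3.** *Let $H$ have $\ell$ entries, where $1\le\ell\le D$, and let it occupy $R$ rows and $C$ columns. Its bias is zero unless $\ell\ge6$ and $R+C\le\ell$. In all cases,*
$$|\operatorname{bias}(H)|\le\ell^{2\ell}\,N^{-R/2}\,T^{-C/2}\,N^{-\varepsilon(R+C)/6}.$$

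*Proof.* Call the intersection of $H$ with a block a *part* if it is nonempty. By Lemma 1, the conditional expectation given the classes and labels vanishes unless every part satisfies the following conditions:

- it is even and occupies at least three rows;
- it is not a hexagon;
- it has a proper matching whose equations hold for the labels of its block.

For the second condition, note that a part with six entries can meet only one sub-block, by part 3 of Lemma 1. These conditions force $\ell\ge6$ and $R,C\le\ell/2$.

The absolute bias is at most the probability of these conditions. They involve only the classes and labels of the rows and columns of $H$, which are fully independent.

*A union bound.* There are at most $R^RC^C\le\ell^\ell$ ways to partition the occupied rows and columns into classes, and at most $\ell^\ell$ choices of matchings. Fix one choice satisfying the conditions above, with $s$ row classes and $t$ column classes. Every row class contains at least three rows, and every column class contains at least two columns. Hence
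$$s\le R/3,\qquad t\le C/2.$$
These partitions occur with probability at most $Q_1^{s-R}Q_2^{t-C}$.

Define $\theta\in[0,1]$ by $p^\theta=\min(p,Q_2)$. By Lemma 2, a part with $R'$ rows and $C'$ columns has a system of rank at least
$$1+\theta R'/2+(1-\theta)C'/2.$$
Different blocks use independent labels. The number of parts is at least $\max(s,t)\ge(1-\theta)s+\theta t$. Moreover, the values $R'$ sum to at least $R$, and the values $C'$ sum to at least $C$. The probability of our fixed choice is therefore at most
$$\pi=Q_1^{s-R}\,Q_2^{t-C}\,p^{-(1-\theta)s-\theta t-\theta R/2-(1-\theta)C/2}.$$

*Comparing the exponents.* Using $N\le Q_1p$ and $T\le N^{-\varepsilon}Q_2p$, we obtain
$$\pi\,N^{R/2}T^{C/2}\le\left(\frac{p^{1-\theta}}{Q_1}\right)^{R/2-s}\left(\frac{p^\theta}{Q_2}\right)^{C/2-t}N^{-\varepsilon C/2}.\tag{4}$$
The middle factor is at most $1$. For the first factor,
$$\frac{Q_1}{p^{1-\theta}}=\min\left(Q_1,\frac{Q_1Q_2}p\right)\ge\min\left(N^{1/3},\frac{N^{1+\varepsilon}T}{p^3}\right)\ge N^\varepsilon,$$
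because $p^3\le NT\le N^2$. Since $R/2-s\ge R/6$, the right side of (4) is at most $N^{-\varepsilon(R+C)/6}$. Summing over the at most $\ell^{2\ell}$ choices proves the lemma. ∎

**Proof of part 2 of Theorem 1.** For given $\ell,R,C$ with $R+C\le\ell$, there are at most
$$N^RT^C(RC)^\ell\le N^RT^C\ell^{2\ell}$$
sets $H$. Also, $RC\ge\ell$ implies $R+C\ge2\sqrt\ell$. Lemma 3 therefore gives
$$\sum_{1\le|H|\le D}\operatorname{bias}(H)^2\le\sum_{\ell=6}^D\ell^{6\ell+2}\,N^{-2\varepsilon\sqrt\ell/3}.$$

The definition of $D$ ensures that $7\sqrt D\ln D\le0.14\,\varepsilon\ln N$. Thus $\ell^{6\ell+2}\le N^{0.14\,\varepsilon\sqrt\ell}$, and the sum is at most
$$D\,N^{-\varepsilon\sqrt6/2}\le N^{-\varepsilon}$$
for large $N$.

On sign matrices, $f$ equals a multilinear polynomial of degree at most $D$, with coefficients $\hat f(H)$. We have
$$\mathbf Ef(G)-\mathbf Ef(U)=\sum_{H\ne\emptyset}\hat f(H)\operatorname{bias}(H),\qquad\operatorname{Var}f(U)=\sum_{H\ne\emptyset}\hat f(H)^2.$$
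The Cauchy–Schwarz inequality completes the proof. ∎

## Appendix C. Theory: Exact independence

We use two standard results.

- **Hypercontractivity** (O'Donnell, 2014, Theorem 9.21). A polynomial $f$ of degree $k$ in uniform signs satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.
- **The ε-net theorem** (Haussler and Welzl, 1987). Consider a class of sets of VC dimension at most $M$, and let $\zeta\le1/2$. With probability at least $1/2$, a sample of $O((M/\zeta)\log(1/\zeta))$ independent points meets every member of the class that has probability at least $\zeta$.

**Proof of Theorem 2.** Let $f$ have degree at most $k$, with $\mathbf Ef(U)=0$ and $\mathbf Ef(U)^2=1$. For large $N$ we have $4k\le D$. The bound on $k$ also gives $N^{-\varepsilon/2}\le100^{-k}$.

Hypercontractivity gives $\mathbf Ef(U)^4\le9^k$. It also bounds the standard deviations of $f(U)^2$ and $f(U)^4$ by $3^k$ and $49^k$, respectively. Apply Theorem 1 to $f$, $f^2$ and $f^4$. For a uniform seed,
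$$|\mathbf Ef(G)|\le100^{-k},\qquad0.97\le\mathbf Ef(G)^2\le1.03,\qquad\mathbf Ef(G)^4\le2\cdot9^k.$$

By Hölder's inequality,
$$\mathbf E|f(G)|\ge\frac{(\mathbf Ef(G)^2)^{3/2}}{(\mathbf Ef(G)^4)^{1/2}}\ge0.67\cdot3^{-k}.$$
The negative part of $f(G)$ therefore has mean at least $0.32\cdot3^{-k}$. By Cauchy–Schwarz,
$$\Pr[f(G)<0]\ge9^{-k}/11.$$
A seed is bad with probability at most $1/N\le100^{-8k}$. Hence
$$\Pr[\text{the seed is good and }f(G)<0]\ge9^{-k}/22.\tag{5}$$

Associate to each seed the vector
$$\chi=\Big(\prod_{(r,c)\in H}G_{rc}\Big)_{1\le|H|\le k}\in\{\pm1\}^M,\qquad M\le(NT+1)^k.$$
The events in (5) are homogeneous halfspaces in $\chi$, intersected with one fixed set. Their VC dimension is at most $M$. So with probability at least $1/2$, a sample of $N^{O(k)}$ uniform seeds meets all of them.

In that case, zero lies in the convex hull of the vectors $\chi$ of the sampled good seeds. Otherwise, a separating hyperplane would give a nonzero multilinear polynomial $f$, of degree at most $k$ and without constant term, that is positive on all of these seeds. After normalization, this contradicts the property of the sample.

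Find convex weights representing zero by linear programming, and resample if there are none. Output a good seed according to these weights. Conditional on the sample, the product over any nonempty set of at most $k$ entries has mean zero. This is exactly $k$-wise independence. The expected running time is $N^{O(k)}$. ∎

## Appendix D. Theory: Analysis of the FAST-RPS layer

**Proof of Theorem 3.** The matrices $G_j$ are independent, and each is $k$-wise independent. Their union is therefore $k$-wise independent. There are $d/T=m/N$ seeds, each of $O(\log^3N)$ bits.

Write $\psi_j$ for column $j$ of the array and $\odot$ for the entrywise product. From (2),
$$Wv=\lambda\sum_j\psi_j\odot(G_jv_{C_j}),$$
$$(W^\top\delta)_{C_j}=\lambda\,G_j^\top(\psi_j\odot\delta),$$
$$\nabla_{\psi_j}(\delta^\top Wv)=\lambda\,\delta\odot(G_jv_{C_j}).$$

Each computation needs one product with $G_j$ or $G_j^\top$ for each $j$, and $O(m)$ further operations. By Theorem 1, the total time is
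$$\frac mN\,\tilde O\big(N+N^\varepsilon(NT)^{2/3}\big)=\tilde O\big(m+mN^\varepsilon(T^2/N)^{1/3}\big).$$
For a square layer, substitute $T=N^2/m$. ∎

**Proof of Theorem 4.** There are $L=N(T-1)/2$ unordered pairs $\{c,c'\}$ of distinct inputs in the same group. Let $A$ be the $N\times L$ matrix with entries
$$A_{r,\{c,c'\}}=g(r,c)\,g(r,c').$$
Given $w\in\mathbb R^N$, put $u_{\{c,c'\}}=w_cv_{c'}+w_{c'}v_c$. By (3),
$$E(\delta,v)\,w=\delta\odot(Au),\qquad\|u\|_2^2\le2T\,\|v\|_\infty^2\|w\|_2^2.$$
Consequently,
$$\|E(\delta,v)\|_{\rm op}\le\sqrt{2T}\;\|A\|_{\rm op}\,\|\delta\|_\infty\|v\|_\infty.\tag{6}$$

*The norm of $A$.* Let $K=AA^\top-LI$, which has zero diagonal. Since $\operatorname{tr}K^4$ has degree 16 in the signs, we may compute its mean with fully random signs. The rows of $A$ are then independent, with identity second-moment matrix and squared norm $L$.

Expand the trace over closed walks $r_1,r_2,r_3,r_4$ with consecutive vertices distinct.

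- At most $N^4$ walks have four distinct vertices. Each contributes $L$.
- At most $2N^3$ walks have three distinct vertices. Each contributes $L^2$.
- At most $N^2$ walks have two distinct vertices. Each contributes the fourth moment of a quadratic polynomial in uniform signs with mean zero and variance $L$. By hypercontractivity, this is at most $81L^2$.

For $N\ge21$, it follows that
$$\mathbf E\operatorname{tr}K^4\le N^4L+2N^3L^2+81N^2L^2\le2N^5T^2.$$
By Markov's inequality, $\|K\|_{\rm op}^4\le2N^6$ with probability at least $1-T^2/N=1-\varrho^2$. On this event,
$$\|A\|_{\rm op}^2\le L+\|K\|_{\rm op}\le2N^{3/2}.$$
Substituting into (6) proves part 1.

*The trajectories.* Put $\Delta_s=\|W_s-W'_s\|_{\rm op}$. The signals have Euclidean norm at most $\sqrt N$. By the Lipschitz condition, the rank-one gradients of the two layers differ by at most $2\Lambda N\Delta_s$ in operator norm. Equation (3) and part 1 give
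$$\Delta_{s+1}\le(1+2\Lambda\eta)\,\Delta_s+2\eta\sqrt\varrho,\qquad\Delta_0=0.$$
Iterating this inequality proves part 2. ∎
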